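# On the Complexity of Ordinal Clustering with Bounded Edge Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal clustering asks for an edge-weighted tree, without vertices of degree two, whose $n$ leaves have their pairwise distances in a prescribed order. The problem is polynomial for unit weights and NP-hard for arbitrary weights. This holds both for total orders and for triangle orders, which compare only distances with a common end point. We determine its complexity when the weights must lie in $[1,\rho]$, for every fixed rational $\rho>1$.

For total orders we give an algorithm running in time $n^{O(\rho\log n)}$, and we show that the problem is complete for $\beta_2\mathrm P$, polynomial time with $O(\log^2 n)$ nondeterministic bits. Under the Exponential Time Hypothesis it is therefore neither in P nor NP-hard, and the exponent of the algorithm is optimal up to a constant factor. For triangle orders the problem is NP-complete, however close $\rho$ is to 1.

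## 1 Introduction

Measured dissimilarities between species often depend on the true evolutionary distances through an unknown increasing function. The order of the measurements can then be trusted even though their values cannot, and one would like to build a tree from the order alone. Two kinds of input have been studied. A *total order* ranks all pairwise distances. A *triangle order* ranks, for each leaf, the distances from that leaf to the others.

For trees with unit weights and no vertices of degree two, Kannan and Warnow [1] solved the triangle problem in $O(n^3)$ time. Kearney, Hayward and Meijer [2] solved the total problem in $O(n^2\log^2n)$ time, and also treated weighted trees under additional conditions on the input. A polynomial algorithm for all weighted trees was conjectured, but Shah and Farach-Colton [3] proved both problems NP-hard. Babson [4] also proved hardness for triangle orders. Dupré la Tour, Lafond and Ndiaye [5] recently used the result of [3] to show that recognizing leaf powers is NP-complete.

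These results concern two extremes. Branch lengths are hardly ever equal, while the reductions of [3] use weights whose ratio grows with the instance. The usual assumption in the theory of phylogenetic reconstruction lies in between: all branch lengths are within a constant factor $\rho$ of each other. Under it, a tree can be recovered from numerical estimates of its short distances [6, 7, 8]. We know of no earlier result on ordinal clustering in this setting.

We settle this case for both kinds of order. The middle column is new.

| | unit weights | weights in $[1,\rho]$, fixed $\rho>1$ | arbitrary weights |
|---|---|---|---|
| total order | in P [2] | **$\beta_2\mathrm P$-complete, time $n^{O(\rho\log n)}$** | NP-hard [3] |
| triangle order | in P [1] | **NP-complete** | NP-hard [3] |

The algorithm lists every topology that can realize a given total order with weights in $[1,\rho]$. The list still contains the true topology if the order has errors between nearly equal distances. The algorithm is simple, and most of our work goes into showing that it cannot be substantially improved. Under the Exponential Time Hypothesis (ETH), time $n^{c(\rho-1)\log n}$ does not suffice, for an absolute constant $c>0$.

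Total ordinal clustering thus captures exactly the power of $O(\log^2n)$ nondeterministic bits, although no logarithm occurs in its definition. It is also strictly easier than triangle ordinal clustering under ETH, a difference that neither extreme reveals. Both of our reductions produce orders without ties. In the positive case the order is realized by a binary tree with weights in $[1,\rho]$, and in the negative case by no weighted tree at all.

Section 2 gives definitions and two lemmas. Section 3 gives the algorithm. Section 4 develops the gadgets common to the two reductions. Section 5 treats triangle orders and Section 6 total orders. Section 7 concludes with open questions.

## 2 Preliminaries

### 2.1 Realizability and LP's

A *tree* has $n\ge3$ labeled leaves, no vertex of degree two, and nonnegative edge weights. We write $d$ for its path metric. A *$\rho$-tree* has all weights in $[1,\rho]$. Throughout, $\rho$ is a fixed rational and logarithms are binary.

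A total order $\preceq$ ranks the pairs of leaves, with ties allowed. A tree *realizes* it if $d(e)\le d(f)\iff e\preceq f$ for all pairs $e,f$. For a triangle order this is required only when $e$ and $f$ share a leaf. An order is *strict* if it has no ties. We write $\mathrm{OC}_\rho$ and $\mathrm{TOC}_\rho$ for the problems of deciding whether a total order, respectively a triangle order, is realized by a $\rho$-tree.

Once the topology is fixed, distances are linear in the weights. Realizability is then decided by a linear program that maximizes a common margin in the strict comparisons. Hence both problems are in NP.

We use the *four-point condition* [9]: in any tree, the maximum of
$$d(a,b)+d(c,r),\qquad d(a,c)+d(b,r),\qquad d(b,c)+d(a,r)$$
is attained at least twice.

### 2.2 Limited Nondeterminism

A language is in $\beta_2\mathrm P$ if it has a polynomial-time verifier whose witnesses have $O(\log^2|x|)$ bits on input $x$; see [10, 11]. Completeness refers to polynomial-time many-one reductions. ETH [12] asserts that for some $\kappa>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{\kappa v})$.

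### 2.3 Short Distances

Put $\Delta=\lceil\rho(2\log n+1)\rceil$ and $L=3\Delta+9$. The next lemma is essentially known [6, 7, 8]. We include a proof along the lines of [8].

**Lemma 1.** *Let $T$ be a $\rho$-tree. From any matrix $D$ with $|D-\min(d,L)|<1/4$ entrywise, the topology of $T$ can be computed in polynomial time. If $D=\min(d,L)$, so can the weights.*

*Proof.* There are no vertices of degree two, so each end of an edge has a leaf on its own side within $\log n$ edges. Thus every edge lies on a path of length at most $\Delta$ between two leaves.

Let the graph $G$ join leaves $x,y$ when $D(x,y)\le\Delta+1$. It contains all pairs with $d\le\Delta$, and all its edges have $d<\Delta+2$. It is connected, because the nearest leaves of adjacent vertices of $T$ are at distance at most $\Delta$.

Fix an edge $xy$ of $G$, and project every leaf to the nearest vertex of the path from $x$ to $y$. Call a leaf $z$ *near* if $D(x,z)\le2\Delta+5$. Then $d(x,z),d(y,z)<L$, so we know $d(x,z)-d(y,z)$ with error less than $1/2$. This quantity depends only on the projection of $z$, and across each edge of the path it increases by twice the weight. We can therefore group and sort the near leaves by projection.

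If $zz'\in G$ and the two projections differ, the path from $z$ to $z'$ meets the path from $x$ to $y$. Both leaves are then within $2\Delta+4$ of $x$, so both are near. Consequently any leaf has the same projection as the first near leaf on a $G$-path from it to $x$.

We now know the bipartition of the leaves defined by each edge between $x$ and $y$. With exact data we also know its weight. Repeating this for all edges of $G$ gives all bipartitions of $T$, and these determine $T$. □

### 2.4 Circuits as Linear Inequalities

Let $C$ be a Boolean circuit. At a constant-factor cost in size, we assume that it consists of both literals of every input, followed by AND and OR gates of fan-in two. Number the nodes $1,\dots,s$ topologically, with output $s$. Give node $i$ a real variable $w_i$, and write $w_g^+,w_g^-$ for the variables of the two literals of input $g$. Consider the system
$$
\begin{aligned}
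&w_j-w_i>0,\quad w_k-w_i>0&&\text{if } i=j\wedge k,\\
&w_j+w_k-w_i>0&&\text{if } i=j\vee k,\\
&w_s>0.
\end{aligned}\tag{1}
$$

**Lemma 2.** *(a) If (1) has a solution with $\min(w_g^+,w_g^-)<0$ for every input $g$, then $C$ is satisfiable.*

*(b) Let $\pi$ be a satisfying assignment and $M=3^{s+1}$. Put $w_i=M-3^i$ for true nodes and $w_i=-3^i$ for false nodes. Then every left side in (1) is at least 1.*

*Proof.* For (a), set input $g$ to 1 exactly when $w_g^+>0$. By induction, every node with $w_i>0$ is true. Part (b) follows from $3^j+3^k<3^i$ for $j,k<i$. □

## 3 A Quasi-polynomial Algorithm for Total Orders

The *slack* of a tree with respect to a total order is $\max\{d(e)-d(f):e\preceq f\}$. A realizing tree has slack 0. If the order comes from an increasing function of distances that were each perturbed by at most $1/8$, the true tree has slack at most $1/4$.

**Theorem 1.** *Given a total order, one can compute in time $n^{O(\rho\log n)}$ a list containing the topology of every $\rho$-tree of slack at most $1/4$. A realizing $\rho$-tree, if there is one, can be found in the same time, and $\mathrm{OC}_\rho\in\beta_2\mathrm P$. If the weights are also required to be integers, a realizing tree can be found or ruled out in time $n^{O(\rho)}$.*

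*Proof.* Sort the pairs as $e_1\preceq e_2\preceq\cdots$. Let $T$ be a $\rho$-tree of slack at most $1/4$, and put $g_i=\max_{j\le i}d(e_j)$. Then $d(e_i)\le g_i\le d(e_i)+1/4$. Hence
$$D(e_i)=\tfrac18\lfloor 8\min(g_i,L)\rfloor-\tfrac1{16}$$
is within $3/16$ of $\min(d(e_i),L)$.

The integers $\lfloor8\min(g_i,L)\rfloor$ form a nondecreasing sequence in $[0,8L]$. Such a sequence is specified by $8L$ positions, which take $O(\rho\log^2n)$ bits. For every choice of positions we run the procedure of Lemma 1, discarding failures. The resulting list contains the topology of $T$. Each topology is then tested by linear programming. Guessing the positions instead of enumerating them shows membership in $\beta_2\mathrm P$.

For integer weights, enumerate the set of distances smaller than $L$ that occur. There are at most $2^L=n^{O(\rho)}$ choices. Give the $i$-th class of tied pairs the $i$-th smallest member of the set, and give all remaining classes the value $L$. The correct choice yields $\min(d,L)$. Lemma 1 then returns the weighted tree, which we check against the order. □

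## 4 Skeletons, Forks and Rods

Fix $\rho>1$ and put
$$J=\lceil3/(\rho-1)\rceil,\qquad \varepsilon=1/(J+2).$$
Then $(1+2\varepsilon)/(1-\varepsilon)<\rho$.

Both reductions follow one plan. From a circuit $C$ and a satisfying assignment $\pi$ we describe a tree $T(\pi)$. We then give rules that decide every required comparison in $T(\pi)$ without reference to $\pi$. These rules make sense even when $C$ is unsatisfiable, and the order they define is the output. Finally we show that any tree realizing this order gives a solution as in Lemma 2(a).

The tags and markers below play the roles of the well-separated numbers and dummy points of [3]. The new difficulty is that a long edge must be replaced by many branchings, and the leaves so created must not reveal $\pi$.

### 4.1 Tags and Windows

All lengths are polynomials in $\delta$, compared as $\delta\to0^+$. Only finitely many comparisons occur, so a sufficiently small real $\delta$ respects all of them.

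A *fresh tag* is a previously unused monomial from $\delta^2,\delta^3,\dots$. Let $\theta$ be a power of $\delta$ higher than all tags used. The *main part* of a polynomial consists of its terms of lower degree than $\theta$. Polynomials with different main parts are ordered by their main parts.

For an even integer $\nu$, the *window* $I(\nu)$ is the interval $[\nu-2+\delta,\ \nu-\delta]$. Windows are pairwise disjoint. None contains a number of the form (even integer)$\,+\,O(\delta^2)$.

### 4.2 Skeletons and Doubling

A *skeleton* is a rooted weighted tree whose root has three children and whose other internal vertices have one or two. Vertices with one child are *unary*. We write $H(u)$ for the weighted depth of $u$.

Suppose the depths of two vertices have integer constant terms. A *ladder* between them is a path with one unary vertex at each integer depth strictly between those constant terms. All connections not otherwise described below are ladders.

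To *double* a skeleton, work upwards and give each unary vertex two copies of the edge and subtree below it. The leaves of the result are the pairs $(x,\sigma)$, where $x$ is a skeleton leaf and $\sigma$ assigns 0 or 1 to each unary ancestor of $x$.

**Lemma 3.** *The doubled skeleton is a binary tree with the same set of edge weights. For distinct leaves,*
$$d\big((x,\sigma),(y,\sigma')\big)=H(x)+H(y)-2H(u),\tag{2}$$
*where $u$ is the highest common unary ancestor at which $\sigma$ and $\sigma'$ differ. If there is none, $u$ is the lowest common ancestor of $x$ and $y$.*

*Proof.* Every internal vertex now has degree three, and every edge is a copy of a skeleton edge. The paths from the root to the two leaves part at a copy of $u$. □

We say that the two leaves *part at* $u$. We identify $x$ with its all-zero copy, which preserves distances between skeleton leaves.

The tree $T(\pi)$ will be a doubled skeleton. Its skeleton leaves, and the sequence of unary ancestors of each, will not depend on $\pi$. So the leaf set of $T(\pi)$ does not depend on $\pi$, and neither does the choice in (2) of a particular unary vertex or of the lowest common ancestor.

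Every skeleton has a leaf $r$ at depth 2, joined to the root by a ladder. In any tree on these leaves we write $h(x)=d(x,r)$.

### 4.3 Forks

A *fork at level $\tau$*, for an integer $\tau$, has a top vertex $v$ at depth $\tau+\delta$, a child $v'$ at depth $\tau+1-\varepsilon$, and three legs. It is in one of two *states*.

- The $a$-leg hangs from $v'$ and starts with a unary vertex at depth $\tau+2$.
- In state 0 the $b$-leg hangs from $v'$ and the $c$-leg from $v$. In state 1 these attachments are exchanged.
- The $b$-leg and the $c$-leg each start with $J$ *movable* unary vertices, followed by a unary vertex at depth $\tau+J+2$. The $\ell$-th movable vertex has depth $\tau+\ell+1-\varepsilon$ if the leg hangs from $v'$, and depth $\tau+\ell+\ell\varepsilon$ if it hangs from $v$.

Since $\ell\varepsilon\le1-2\varepsilon$, a movable vertex lies between the same two integers in both states. Every edge of a fork or ladder has constant term in $[1-\varepsilon,1+2\varepsilon]$. Hence, for small $\delta$, each $T(\pi)$ below is a binary $\rho$-tree after scaling.

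### 4.4 Registers and Rods

Certain leaves are called *registers*. Each reduction specifies even integers $H_0,H_1$. We use a register $\xi_0$ at depth $H_0$. For each node $i$ of $C$ we take a fresh tag $A_i$ and registers $\xi_i,\xi_i'$ with
$$H(\xi_i)=H_0+2A_i+w_i\theta/3,\qquad H(\xi_i')=H_0+3A_i,$$
where $w_i$ is as in Lemma 2(b). In any tree define
$$W_i=3h(\xi_i)-2h(\xi_i')-h(\xi_0).$$
In $T(\pi)$ we have $W_i=w_i\theta$.

Each reduction also specifies *terminals*. These are expressions in the distances whose values in $T(\pi)$ do not depend on $\pi$. A *condition* is an inequality
$$F-F'+\sum_{i=1}^k\big(h(\eta_i)-h(\eta_i')\big)>0,\qquad 1\le k\le9,\tag{3}$$
with terminals $F,F'$ and registers $\eta_i,\eta_i'$. We require that in $T(\pi)$ its left side $\mu$ has main part zero and is at least $\theta/4$. Every inequality of (1), written in the $W_i$, is a condition if we take $F=F'$ to be any terminal. Both reductions use all of these conditions, and two more for each input.

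To enforce (3), add registers $\zeta_1,\dots,\zeta_k$, each at depth $H_1$ plus a fresh tag. Then add one *rod* for each of the $2k$ ordered pairs
$$(\eta_1,\zeta_1),\dots,(\eta_k,\zeta_k),(\zeta_1,\eta_1'),\dots,(\zeta_k,\eta_k').$$
The rod for $(\alpha,\beta)$ contains new leaves $p,p'$ with $H(p)=H(\alpha)$ and $H(p')=H(\beta)$. Its shape depends on the reduction. It has a *start* $S$ and an *end* $E$, which are expressions in the distances satisfying
$$E-S=h(p)-h(p').\tag{4}$$
The value of $S$ can be set by choosing the depth of a branching vertex. We choose
$$S_1=F-2\theta^2,\qquad S_{i+1}=E_i-\frac{\mu-4\theta^2}{2k-1}.$$
Then $E_{2k}=F'+2\theta^2$, and so
$$S_1<F,\qquad S_{i+1}<E_i\quad(1\le i<2k),\qquad F'<E_{2k}.\tag{5}$$

Call the pair $S_{i+1},E_i$ a *junction*. Its two members have the same main part, which is independent of $\pi$. This main part contains the tags of $\zeta_1,\dots,\zeta_i$ if $i\le k$, and those of $\zeta_{i-k+1},\dots,\zeta_k$ otherwise. This gives the following property.

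> **(∗)** Different junctions have different nonempty sets of $\zeta$-tags. All other starts and ends, and all terminals, contain no $\zeta$-tag and are independent of $\pi$.

Finally we remove ties. Number the leaves of the doubled tree so that the leaves $p$ of all rods come first and the leaves $p'$ come last. Add $2^i\theta^3$ to the pendant edge of leaf $i$. This preserves strict comparisons and orders tied pairs $\{i,j\}$ by $2^i+2^j$. In particular, the order includes
$$h(p)<h(\alpha),\qquad h(\beta)<h(p')\tag{6}$$
for every rod. We omit this last perturbation from all formulas.

**Lemma 4.** *Any tree that satisfies (4), (5) and (6) for the rods of a condition satisfies that condition.*

*Proof.* By (5), $F'-F<\sum_i(E_i-S_i)$. By (4) and (6), each term is less than the corresponding $h(\alpha)-h(\beta)$. The terms $h(\zeta_i)$ cancel, leaving (3). □

## 5 NP-hardness of Triangle Ordinal Clustering with Bounded Weights

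**Theorem 2.** *For every fixed $\rho>1$, it is NP-hard to distinguish strict triangle orders realized by a binary $\rho$-tree from those realized by no tree. In particular, $\mathrm{TOC}_\rho$ is NP-complete.*

*Proof.* We reduce from the satisfiability of $C$. Define the *view* of $y$ from $x$ by
$$V(x,y)=d(x,y)-h(x)+2.$$
Each leaf ranks the others by its views. In $T(\pi)$ the view equals $H(y)-2H(u)$, where $x$ and $y$ part at $u$. (If $x$ is a copy of $r$, this holds up to an irrelevant additive constant.)

We use $O(s)$ forks, rods, separate registers and markers. Choose an integer $B=O(\log s+J)$, with $B>J$, large enough for the following arrangement. The root has three branches. The first leads to $r$. The second leads to a binary tree carrying the markers. The third leads to a vertex at depth 2 with two branches, one to a leaf $r'$ at depth 4 and one to a binary tree carrying the forks, the rods and the registers $\xi,\xi',\zeta$. Both binary trees have unit edges and end at depths less than $B$, and each item hangs from its own end vertex. Put $H_0=200B$ and $H_1=212B$.

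*Forks.* Each input $g$ has one fork at level $B$, in state $\pi_g$. Each leg continues to a branching vertex with two leaves below it. Take fresh tags $A,A'$, put $\phi=-w_g^--\frac12$ and $\phi'=-w_g^+-\frac12$, and use these depths.

| leg | branching vertex | first leaf | second leaf |
|---|---|---|---|
| $a$ | $5B+\delta+A$ | $H(a)=200B$ | $H(a')=210B+2A+\phi\theta$ |
| $b$ | $5B+\delta+\theta^2$ | $H(b)=202B$ | $H(b')=212B$ |
| $c$ | $5B+\delta+A'$ | $H(c)=204B$ | $H(c')=208B+2A'+\phi'\theta$ |

These six leaves are registers. The terminals are
$$
\begin{aligned}
F_a&=V(a',a)=190B-2\delta-2A,\\
F_b&=V(b',b)=192B-2\delta-2\theta^2,\\
F_c&=V(c',c)=194B-2\delta-2A'.
\end{aligned}
$$
In any tree put
$$
\begin{aligned}
U&=d(a,a')+h(c)-d(b,b')-h(a)\\
&=F_a-F_b+h(a')-h(b')+h(c)-h(a),\\
U'&=d(c,c')+h(b)-d(b,b')-h(a)\\
&=F_c-F_b+h(c')-h(b')+h(b)-h(a).
\end{aligned}
$$
The two conditions for input $g$ are
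$$-W_g^--U>0,\qquad -W_g^+-U'>0.\tag{7}$$
In $T(\pi)$ we have $U=\phi\theta+2\theta^2$ and $U'=\phi'\theta+2\theta^2$. So both left sides equal $\theta/2-2\theta^2$, as required of a condition.

*Rods and markers.* A rod is a branching vertex with the leaves $p,p'$ below it. Put $S=V(p,p')$ and $E=V(p',p)$, so that (4) is an identity.

Along the rods of a condition, the constant terms of the starts and ends first decrease weakly and then increase weakly. The steps are multiples of $2B$ of size at most $12B$. So every start and end is $\nu-2\delta+O(\delta^2)$ for an even $\nu\in[82B,194B]$. The required branching depth $(H(p')-S)/2$ therefore has an integer constant term in $[3B,65B]$, and the rod exists.

For each comparison $X<Y$ in (5), add a leaf at depth $(X+Y)/2$, called its *marker*.

This completes $T(\pi)$. It has at most $O(s)\,2^{212B}=s^{O(1)}$ leaves. The theorem follows from the next two lemmas. □

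**Lemma 5.** *From $C$ one can compute in polynomial time a strict ranking at every leaf that is realized by $T(\pi)$ for every satisfying $\pi$. In every fork these rankings include*
$$d(a,b)<d(a,a'),\qquad d(b,b')<d(b,c),\qquad d(c,a)<d(c,c').\tag{8}$$

*Proof.* Fix the viewing leaf. First consider the views for which $u$ has integer depth, together with the terminals, starts and ends. Their main parts do not depend on $\pi$. Suppose two of them have the same main part.

- If the coefficient of $\delta$ is 0, each view is an even integer, or an even shift of the depth of a register with a tag. The tag term identifies the register. So the two views are equal.
- Otherwise the coefficient is $-2$, and each view is an even shift of a terminal, start, end or marker depth. By (∗), either both are independent of $\pi$, or both come from one junction with the same shift. In the latter case their order is given by $S_{i+1}<\text{marker}<E_i$.

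All remaining views are between leaves of one fork. Let $\nu_y$ be the constant term of $H(y)$. The view of $y$ lies in $I(\nu_y-2B)$ if the leaves part at $v$ or $v'$. It lies in $I(\nu_y-2B-2\ell)$ if they part at an $\ell$-th movable vertex. The six numbers $\nu_y$ are distinct multiples of $2B$, and $\ell<B$, so these windows are all different.

The only views left are the three in the first column below. Each shares its window with the view beside it.

| view | other view in its window | value in state 0 | value in state 1 |
|---|---|---|---|
| $V(a,a')=200B-2\delta+\phi\theta$ | $V(a,b)$ | $200B-2+2\varepsilon$ | $200B-2\delta$ |
| $V(b,b')=202B-2\delta-2\theta^2$ | $V(b,c)$ | $202B-2\delta$ | $202B-2\delta$ |
| $V(c,c')=198B-2\delta+\phi'\theta$ | $V(c,a)$ | $198B-2\delta$ | $198B-2+2\varepsilon$ |

We have $\phi>0$ in state 1 and $\phi'>0$ in state 0. Thus (8) holds in both states.

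All these windows lie above $196B$. Every other view from a fork leaf is either at most $194B$ or of the form (even integer)$\,+\,O(\delta^2)$, so it lies in none of them. We have now decided every comparison without using $\pi$. Ties are broken by the leaf numbering. □

If the union of the rankings contains a cycle, then $C$ is unsatisfiable by Lemma 5. In that case we output the triangle order induced by $ab<cd<ac<bd<ad<bc$ on four points, which violates the four-point condition. Otherwise we output the rankings.

**Lemma 6.** *If some tree realizes the rankings, then $C$ is satisfiable.*

*Proof.* Let $x$ be a leaf of a fork or rod, and let $m$ be a marker. The rankings include $d(x,r')<d(x,r)$ and $d(m,r)<d(m,r')$. The four-point condition then gives
$$d(x,m)-d(x,r)=d(m,r')-d(r,r').$$
So $V(x,m)$ does not depend on $x$.

For each comparison $X<Y$ in (5), the rankings place $X$ below a view of its marker and $Y$ above one. Hence (5) holds, and by Lemma 4 all conditions hold.

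In each fork, the four-point condition gives
$$d(b,c)+h(a)\le\max\{d(a,b)+h(c),\ d(a,c)+h(b)\}.$$
With (8), this implies $U>0$ or $U'>0$. By (7), $\min(W_g^+,W_g^-)<0$. Now apply Lemma 2(a) to the $W_i$. □

## 6 $\beta_2\mathrm P$-completeness of Total Ordinal Clustering with Bounded Weights

A total order compares distances in different forks, so forks at the same level can no longer choose their states independently. We arrange them in a sequence whose states are $0\cdots01\cdots1$, and hide the position of the change. Each of $O(\log n)$ levels then conceals $O(\log n)$ bits, which matches the guess made in Theorem 1.

**Theorem 3.** *For every fixed $\rho>1$, $\mathrm{OC}_\rho$ is $\beta_2\mathrm P$-complete. Under ETH there is an absolute constant $c>0$ such that, for every fixed $\rho>1$, it cannot be solved in time $O(n^{c(\rho-1)\log n})$. Both lower bounds hold for distinguishing strict total orders realized by a binary $\rho$-tree from those realized by no tree.*

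*Proof.* Let the inputs of $C$ be divided into $K$ ordered groups. Call an assignment *admissible* if it is nondecreasing along each group. We describe $T(\pi)$ for an admissible satisfying $\pi$.

There are $O(s)$ items: forks, rods and registers $\xi,\xi',\zeta$. Besides the branch to $r$, the root carries a binary tree with unit edges and height $d_0=O(\log s)$. Each item hangs from its own end vertex of this tree. Put
$$B=d_0+(K+1)(J+1),\qquad \tau_j=d_0+j(J+1)\quad(1\le j\le K),\qquad H_0=H_1=2B.$$

*Forks.* Each input $g$ in group $j$ has three consecutive forks at level $\tau_j$, all in state $\pi_g$. Number the forks of the group $t=1,2,\dots$ in the order of the inputs. Fork $t$ receives a fresh tag $A$ and is modified as follows.

- Add $A$ to the depth of $v$.
- Add $-t\delta$ to the depth of $v'$ in state 0, and $+t\delta$ in state 1.
- Add $-t\delta$ to the depths of the movable vertices of the $b$-leg, and $+t\delta$ to those of the $c$-leg.

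Its legs end in single leaves, with
$$H(a_t)=2B+2A+\phi_t\theta,\qquad H(b_t)=4B,\qquad H(c_t)=8B.$$

The numbers $\phi_t$ start from $\phi_1=0$. Across the three forks of an input with value 0, they fall by $\frac12$ and then by $M$. For an input with value 1, they rise by $M$ and then by $\frac12$. Between consecutive inputs they fall by 1 if both values are 0, and otherwise rise by 1. Thus $\phi_t$ decreases over the forks in state 0 and increases over those in state 1.

The leaves $a_t$ are registers. The terminals are
$$d(b_t,c_t)=12B-2\tau_j-2\delta-2A.$$
In any tree put $Z_t=d(b_t,c_t)+h(a_t)$. In $T(\pi)$ this equals $14B+2-2\tau_j-2\delta+\phi_t\theta$. If the forks of input $g$ are $t-1,t,t+1$, its two conditions are
$$Z_t-Z_{t-1}-W_g^+>0,\qquad Z_t-Z_{t+1}-W_g^->0.\tag{9}$$
A false literal has $w\le-1$ and a true one has $w\le M-1$. So in $T(\pi)$ both left sides are constant multiples of $\theta$, and are at least $\theta/2$.

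*Rods.* The leaves $p,p'$ of a rod part at depth $2B-1$. A third leaf $q$, at depth $10B$, branches off higher up. Put $S=d(p',q)$ and $E=d(p,q)$. If the terminals of the condition belong to group $j$, the prescribed value of $S$ is $12B-2\tau_j-2\delta+O(\delta^2)$. It is attained by letting $q$ branch off at a suitable depth $\tau_j+\delta+O(\delta^2)$.

This completes $T(\pi)$. Lemmas 7 and 8 below turn the construction into a reduction. We first bound its size and derive the theorem.

*Size.* A skeleton leaf has at most $10B$ unary ancestors, so $\log n=O(\log s+KJ)$.

For $\rho\ge16$ we do better. Here $J=1$ and $\varepsilon=1/3$. Before doubling, suppress all unary vertices except those whose depth is an integer multiple of $R=\lfloor\rho/2\rfloor$. The constant terms of the edge weights then lie in $[2/3,R+2]$, so their ratio is still less than $\rho$. No new kind of distance appears, and a leaf has at most $10B/R$ unary ancestors.

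Hence, for all $\rho>1$ and with an absolute implied constant,
$$\log n=O\big(\log s+K/(\rho-1)\big).\tag{10}$$

*Choice of the circuit.* Let $C_0$ be a circuit with $Kk$ inputs. Divide them into $K$ blocks of $k$. Let each block be the binary representation of the number of ones in a group of $2^k-1$ new inputs. The resulting circuit $C$ has size $O(|C_0|)+K2^{O(k)}$. If $C_0$ is satisfiable, then $C$ has an admissible satisfying assignment. Otherwise $C$ is unsatisfiable.

For a language in $\beta_2\mathrm P$ and an input $x$, let $C_0$ simulate the verifier, with $K=k=O(\log|x|)$. By (10) the reduction is polynomial. Together with Theorem 1, this proves completeness.

For a 3-CNF formula with $v$ variables, take $k=\lceil\sqrt{v/(\rho-1)}\rceil$ and $K=\lceil(\rho-1)k\rceil$. When $v$ is large in terms of $\rho$, (10) gives $\log n\le c_1k$ for an absolute constant $c_1$. The reduction takes time $2^{o(v)}$, and
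$$n^{c(\rho-1)\log n}\le2^{2cc_1^2v}.$$
An algorithm with this running time would contradict ETH once $2cc_1^2<\kappa$. □

**Lemma 7.** *From $C$ one can compute, in time polynomial in $n$ and $s$, a strict total order that is realized by $T(\pi)$ for every admissible satisfying $\pi$. It includes (5) and (6). In each group it makes $d(a_t,b_t)$ and $h(c_t)$ increasing in $t$, and $d(a_t,c_t)$ and $h(b_t)$ decreasing in $t$.*

*Proof.* First consider pairs that part at an integer depth. Their distances have the form (even integer)$\,+\,O(\delta^2)$, so they lie in no window.

By (2), the difference of two such distances is an even integer plus
$$\sum_\eta c_\eta\big(H(\eta)-2B\big).$$
Here $\eta$ ranges over the registers other than $\xi_0$, and the $c_\eta$ are integers with $\sum|c_\eta|\le4$. If the main part of the difference is nonzero, it decides the comparison, and it does not depend on $\pi$.

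Suppose the main part is zero. Each $a_t$ and each $\zeta$ has its own tag, so its coefficient vanishes. Also $2c_{\xi_i}+3c_{\xi_i'}=0$, and a nonzero solution would have $|c_{\xi_i}|+|c_{\xi_i'}|\ge5$. So all coefficients vanish, and the two distances are equal for every $\pi$.

Next consider the terminals, starts and ends. Those belonging to group $j$ lie in $I(12B-2\tau_j)$. By (∗), two of them with the same main part either are independent of $\pi$ or form a junction. A junction is ordered by (5).

The remaining distances are listed below, for fork $t$ of group $j$. Each lies in the window $I(\nu)$, and the last two columns give its value minus $\nu$.

| pair | $\nu$ | state 0 | state 1 |
|---|---|---|---|
| $a_t,b_t$, parting at $v$ or $v'$ | $6B-2\tau_j$ | $-2+2\varepsilon+2t\delta+O(\delta^2)$ | $-2\delta+\phi_t\theta$ |
| $a_t,c_t$, parting at $v$ or $v'$ | $10B-2\tau_j$ | $-2\delta+\phi_t\theta$ | $-2+2\varepsilon-2t\delta+O(\delta^2)$ |
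| copies of $b_t$, parting at movable vertex $\ell$ | $8B-2\tau_j-2\ell$ | $-2+2\varepsilon+2t\delta$ | $-2\ell\varepsilon+2t\delta$ |
| copies of $c_t$, parting at movable vertex $\ell$ | $16B-2\tau_j-2\ell$ | $-2\ell\varepsilon-2t\delta$ | $-2+2\varepsilon-2t\delta$ |

The numbers $\tau_j+\ell$ with $0\le\ell\le J$ are distinct and lie strictly between $0$ and $B$. So all the windows named in this proof are different.

By admissibility, the forks in state 0 precede those in state 1. Using $\ell\varepsilon\le1-2\varepsilon$ and the monotonicity of $\phi_t$ within each state, we see that the first and third rows increase strictly with $t$, and the second and fourth decrease strictly. This holds wherever the change of state occurs. These windows are therefore sorted by $t$ alone.

Every comparison has now been decided without using $\pi$. The values $h(b_t)$ are all tied, as are the values $h(c_t)$. In the numbering that breaks ties, list the $c_t$ of each group by increasing $t$ and the $b_t$ by decreasing $t$. □

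**Lemma 8.** *If some tree realizes the order of Lemma 7, then $C$ is satisfiable.*

*Proof.* For each rod the order includes $d(p,p')<h(p')$, since the constant terms are $2$ and $2B+2$. It also includes $h(q)<d(p,q)$, since the constant terms are $10B+2$ and $12B-2\tau_j\ge10B+4$. The four-point condition on $p,p',q,r$ gives
$$d(p,q)+h(p')=d(p',q)+h(p),$$
which is (4). By Lemma 4, all conditions hold.

Put $P_t=d(a_t,b_t)+h(c_t)$ and $Q_t=d(a_t,c_t)+h(b_t)$. Along a group, $P_t$ increases strictly and $Q_t$ decreases strictly. The maximum of $P_t,Q_t,Z_t$ is attained at least twice.

Let $t$ be the middle fork of input $g$. If $P_t\ge Q_t$, then $P_{t+1}>Q_{t+1}$, and so
$$Z_{t+1}=P_{t+1}>P_t\ge Z_t.$$
If $P_t<Q_t$, then $Q_{t-1}>P_{t-1}$, and so
$$Z_{t-1}=Q_{t-1}>Q_t\ge Z_t.$$
By (9), $W_g^-<0$ in the first case and $W_g^+<0$ in the second. Lemma 2(a) finishes the proof. □

## 7 Conclusion and Future Work

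The NP-hardness of total ordinal clustering depends on edges of widely different lengths, unless NP has quasi-polynomial algorithms. When the lengths are within a fixed ratio greater than one, the complexity under ETH is $n^{\Theta(\log n)}$. The only step that is not polynomial is the choice of $O(\log n)$ thresholds that put a scale on the ranks. Triangle orders give no common scale, and they remain NP-hard for weights arbitrarily close to one.

For $\rho\ge2$ our upper and lower exponents agree up to an absolute constant. As $\rho\to1$, we do not know whether the algorithm can be improved to time $n^{O(1+(\rho-1)\log n)}$, which would connect it with the polynomial algorithm of [2]. It would also be interesting to know whether total orders can be realized in polynomial time when the topology is arbitrary and the weights are drawn at random from $[1,\rho]$.
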